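\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\na}[1]{[\![#1]\!]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{\emph{#1}}}}

\begin{document}
\title{Random duality for the Hopfield-Hebbian dynamics with correlated patterns: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic's analysis \cite{S} of Hopfield networks trained on correlated examples rests on \emph{strong fully lifted random duality}. This theorem equates a Gaussian bilinear optimum with a stationary value of a decoupled functional. It is stated within a \emph{stationarized frame}, which assumes that overlaps concentrate along a curve of stationary points.

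We derive the theorem, for arbitrary sets and both signs, from one integration by parts identity. We then remove the frame for the correlated Hopfield model: the limiting optimum exists, stationary points exist, and their values decrease to the optimum as the lifting level grows. The proof uses no cascades, ultrametricity, Hamilton-Jacobi theory or Parisi PDE. Overlap concentration follows from integration by parts, and the spherical entropy follows from viewing the loss of a dimension as the addition of a pattern.

\medskip\noindent{\bf Index Terms: Hopfield model; Correlated patterns; Random duality; Overlap concentration}.

\section{Introduction}

A Hopfield network \cite{Hop} stores binary patterns in a quadratic energy and recalls them by descent. If it sees only noisy examples of the patterns, its capacity depends on how many examples there are and how good they are. In \cite{S}, this question is modeled by a Gaussian bilinear optimization problem. The problem is evaluated through the strong duality of Random Duality Theory (RDT), which is Theorem 1 there and is specialized in Corollaries 1 and 2. That duality is our subject.

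\subsection{Prior work and contextualization}

\head{Random duality:} The duality comes from \cite{Sfl}. Its derivation occupies \cite{Sint,Sstat}, where an interpolating function is differentiated one level and one parameter at a time. Existence of a stationary curve and concentration of overlaps along it are hypotheses; see also \cite{Sld}.

\head{Non-convex spin glasses:} Guerra's interpolation \cite{Gue} has no sign for bilinear models. Mourrat \cite{Mou} nevertheless obtained one bound by working at contact points, using synchronization of overlaps and hence Panchenko's ultrametricity theorem \cite{Pan}. Matching bounds appeared in 2026 \cite{CIM,CMs,BM}. Concentration of overlaps given a cascade level has since been obtained without ultrametricity; see \cite{Ho,Int} and the discussion in \cite{EK}.

\head{Hopfield and perceptron models:} The closest unconditional result we know is \cite[Theorem 1.3]{ABCHIM}, which gives the free energy for independent Gaussian patterns in an external field (see also \cite{CCM}). Following \cite{BM}, its proof establishes convergence to the solution of a Hamilton-Jacobi equation, uses convexity of the Ising initial condition at fixed magnetization, and applies the Hopf formula. Related perceptron formulas are proved in \cite{OAI,CMp}.

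\subsection{Our contributions}

\begin{itemize}
\item Theorem \ref{thm:frame} is the general duality under the hypothesis made in \cite{S}, which we spell out. Lemma \ref{lem:calc} replaces the computations of \cite{Sint,Sstat}.
\item That hypothesis assumes much of the difficulty, so we go further. Proposition \ref{prop:upper} proves one inequality without it, for arbitrary sets.
\item Theorem \ref{thm:main} proves the whole duality without it, stationarity included, for the model of \cite{S}.
\end{itemize}
We do not claim a frame-free equality for arbitrary sets.

Several ideas are borrowed. The interpolation is that of \cite{Gue,Sint}. Reading concentration off a second-order condition at a maximizer is due to \cite{Mou}, and Proposition \ref{prop:upper} is a form of his bound. The identities in Lemma \ref{lem:conc} are of Ghirlanda-Guerra type \cite{GG}, and we claim no priority for the concentration phenomenon itself. The lower bound follows the Aizenman-Sims-Starr scheme \cite{ASS} and produces the Crisanti-Sommers entropy \cite{CS}. Closing two such bounds by convexity on one side is the plan of \cite{CMp}.

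The savings come from two places. One is the short, model-independent proof of Lemma \ref{lem:conc}. The other is the random subspace step of the lower bound, which needs neither cavity equations nor convexity of the Ising functional in the overlap path.

\section{Mathematical preliminaries}

We write $\Sp^d$ for the unit sphere of $\R^d$. Besides Gaussian integration by parts, we use three textbook facts.
\begin{itemize}
\item A $\Lambda$-Lipschitz function $W$ of a standard Gaussian vector satisfies $c^{-1}\log\E e^{cW}\le\E W+c\Lambda^2/2$ for $c>0$.
\item An $a\times b$ standard Gaussian matrix satisfies $\E\|K\|_{op}^2\le(\sqrt a+\sqrt b)^2+1$.
\item (Danskin) A maximum of a $C^1$ family over a compact set, attained at a unique point, is differentiated by freezing that point.
\end{itemize}

\subsection{Basin of attraction and dynamics capacity}

There are $m$ archetypes of length $n$, with $m/n\to\alpha>0$. Each yields $M$ examples, obtained by multiplying its entries by independent signs of mean $\kappa\in[0,1]$. (In \cite{S}, $r$ denotes both $\kappa$ and the lifting level.) For $0<\delta<1$, let $\cX_n(\delta)$ consist of the vectors in $\{\pm n^{-1/2}\}^n$ with $\lfloor\delta n\rfloor$ negative entries. The quantity to be found is
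\begin{equation}\label{eq:xi}
\xi(\delta)=\lim_{n\to\infty}\frac1{\sqrt n}\E\max_{x\in\cX_n(\delta)}\|\Sigma^{1/2}Gx\|,\qquad
\Sigma=I_m\otimes\big((1-\kappa^2)I_M+\kappa^2\mathbf 1\mathbf 1^T\big),
\end{equation}
where $G\in\R^{mM\times n}$ is standard Gaussian. The capacity estimate of \cite{S} is the largest $\alpha$ for which $-(1-2\delta)^2\kappa^2M-\xi(\delta)^2$ has a local minimum at a small $\delta$. The passage from binary patterns to \eqref{eq:xi} is a modeling step of \cite{S} that precedes the duality theorem, and we do not address it.

The eigenvalues of $\Sigma$ are $\sigma_1=1+(M-1)\kappa^2$ and $\sigma_2=1-\kappa^2$, with multiplicities $d_1=m$ and $d_2=(M-1)m$. Put $\alpha_i=\lim d_i/n$. In an eigenbasis,
\begin{equation}\label{eq:slice}
\|\Sigma^{1/2}z\|=\max_\rho\ y_\rho\max_{y\in\cY_\rho}y^Tz,\qquad
\cY_\rho=\prod_i\sqrt{\rho_i}\,\Sp^{d_i},\qquad y_\rho=\Big(\sum_i\rho_i/\sigma_i\Big)^{-1/2},
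\end{equation}
where $\rho_i\ge0$ and $\sum_i\rho_i=1$. Indices with $\sigma_i\alpha_i=0$ are omitted throughout. For a fixed $\rho$, so are those with $\rho_i=0$.

\subsection{Free energy formulation}

We number the levels from the outermost to the innermost, which reverses the order of \cite{S}. Fix exponents $0=c_0\le c_1\le\dots\le c_r$ and put $w_k=c_{k+1}-c_k$ for $0\le k<r$. Let $\omega_1,\dots,\omega_r$ be independent standard Gaussian vectors. The last level $\omega_r$ may also carry an independent \emph{spin} $x$ with values in a compact set. The \emph{nested average} of $U=U(\omega_1,\dots,\omega_r)$ is defined by
\[
U_r=U,\qquad U_{k-1}=c_k^{-1}\log\E_{\omega_k}e^{c_kU_k},\qquad\na U=U_0,
\]
with a plain expectation when $c_k=0$. It is nondecreasing in $U$ and in the exponents. It is additive over functions of disjoint families of independent variables.

The \emph{tilted law} $\av\cdot$ has log-density
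\[
L=\sum_{k=1}^rc_k(U_k-U_{k-1})=c_rU-\sum_{k=0}^{r-1}w_kU_k .
\]
We write $\av\cdot_k$ for its conditional expectation given $\omega_1,\dots,\omega_k$. For $1\le k<r$, $\av\cdot^{(k)}$ averages over two copies that share these levels and are conditionally independent afterwards. With a prime marking the second copy, their joint log-density is
\begin{equation}\label{eq:two}
c_r(U+U')-\sum_{i=0}^{r-1}w_iU_i-\sum_{i=k+1}^{r-1}w_iU_i'-c_{k+1}U_k .
\end{equation}

A \emph{path} is a sequence $0=p_0\le p_1\le\dots\le p_r=1$, and $\Delta p_k=p_k-p_{k-1}$. Given standard Gaussians $u_k$ at level $k$, we put $u_p=\sum_k\sqrt{\Delta p_k}\,u_k$, and similarly for other letters. Gaussian matrices always belong to level 1. Lipschitz functions are mollified before they are differentiated. This changes them by an arbitrarily small uniform amount and does not increase the Lipschitz constant.

\begin{lemma}\label{lem:calc}
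(a) We have $(U+T)_k\ge U_k+\av T_k$. At $\lambda=0$,
\[
\partial_\lambda(U+\lambda T)_k=\av T_k,\qquad\partial_\lambda^2\na{U+\lambda T}\ge c_1\Var T,
\]
where the variance is under the tilted law.

(b) Let $U=\varphi(x,z(x))$, with $\varphi$ Lipschitz in $z$. Suppose that the coordinates $z_e(x)$ are linear in disjoint families of the Gaussians; $\varphi$ may also depend on the remaining ones. Let $C_k^e(x,x')$ be the covariance of the part of $z_e$ coming from levels $1,\dots,k$. If the coefficients of $z$ vary smoothly with a parameter $t$ and the total variances $C_r^e(x,x)$ stay fixed, then
\[
\frac d{dt}\na U=-\frac12\sum_{k=1}^{r-1}w_k\sum_e\av{\dot C_k^e(x,x')\,\partial_e\varphi\,(\partial_e\varphi)'}^{(k)}.
\]

(c) If $U=\varphi(u_p)$ with $\varphi$ $\Lambda$-Lipschitz on $\R^d$, then $\av{\|u_p\|^2}^{1/2}\le\sqrt d+2c_r\Lambda$.
\end{lemma}

\begin{proof}
(a) For the inequality, apply Jensen's inequality at each level. Differentiating the recursion once gives the first derivative. Differentiating twice gives $\sum_kc_k\av{(\av T_k-\av T_{k-1})^2}$, and martingale increments are orthogonal.

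(b) By (a), the derivative is $\sum_{e,j}\av{\dot z_{e,j}\,\partial_e\varphi}$, where $z_{e,j}$ is the level $j$ part of $z_e$. Integrate by parts in $\omega_j$, using
\begin{equation}\label{eq:score}
\nabla_{\omega_j}L=c_r\nabla_{\omega_j}U-\sum_{k=j}^{r-1}w_k\av{\nabla_{\omega_j}U}_k .
\end{equation}
After summation over $j$, the terms involving one copy carry the factor $\frac12\dot C_r^e(x,x)=0$. The term with $w_k$ carries $\sum_{j\le k}\E\dot z_{e,j}(x)z_{e,j}(x')$. Symmetrizing in the two copies turns this into $\frac12\dot C_k^e(x,x')$.

(c) Integration by parts with \eqref{eq:score} gives $\av{\|u_p\|^2}\le d+2c_r\Lambda\av{\|u_p\|}$.
\end{proof}

\section{Fitting the dynamics capacity within RDT}

Let $\cX\subseteq\Sp^n$ and $\cY\subseteq\Sp^d$, with $d=O(n)$. Let $s=\pm1$, and let $f$ be bounded above on $\cY$. The function $\Phi(z)=s\max_{y\in\cY}(y^Tz+f(y))$ is 1-Lipschitz (maxima are read as suprema if needed). For paths $p,q$, let $pq$ be the path $(p_kq_k)_k$, and set
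\begin{align*}
P_n&=\frac1{\sqrt n}\E\max_{x\in\cX}\Phi(Gx)&&\text{(\textbf{random primal})},\\
\Psi_n(p,q,c)&=\frac1n\na{\sqrt n\max_{x\in\cX}h_q^Tx}+\frac1n\na{\sqrt n\,\Phi(u_p)}-\frac12\sum_kc_k\Delta(pq)_k&&\text{(\textbf{lifted random dual})}.
\end{align*}
For $c_1=0$, these are $-\E\psi_{rp}/\sqrt n$ and $-\psi_{rd}$ of \cite{S}. The general radius $y$ allowed there for $\cY$ is reduced to 1 by replacing $(\cY,f,c)$ with $(\cY/y,f/y,yc)$.

The interpolation is run at inverse temperature $c_r=\beta$ on finite sets. An infinite set is replaced by a $\beta^{-2}$-net with $e^{O(n\log\beta)}$ points, where in $\cY$ one keeps a near maximizer of $f$ from each cell. By Lemma \ref{lem:calc}(a),(c), this changes $P_n$ and $\Psi_n$ by $O(1/\beta)$. Let $x$ be uniform on $\cX$ and put
\[
\Phi_\beta(z)=\frac s{\beta\sqrt n}\log\sum_{y\in\cY}e^{\beta\sqrt n(y^Tz+f(y))}.
\]
With $g_{pq}$ scalar and $\theta=(p,q,c)$, define
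\begin{align*}
U&=\sqrt n\Big(\Phi_\beta\big(\sqrt t\,Gx+\sqrt{1-t}\,u_p\big)+\sqrt{1-t}\,h_q^Tx+\sqrt t\,g_{pq}\Big),\\
\psi(t,\theta)&=\frac1n\na U-\frac12\sum_kc_k\Delta(pq)_k .
\end{align*}
The field $g_{pq}$ contributes $\frac t2\sum_kc_k\Delta(pq)_k$ to $\na U/n$. Comparing sums with their largest terms, and writing $\varepsilon_0=\log(|\cX||\cY|)/(\beta n)$, we get
\begin{equation}\label{eq:ends}
|\psi(0,\theta)-\Psi_n(\theta)|\le\varepsilon_0,\qquad-\varepsilon_0\le\psi(1,\theta)-P_n\le\varepsilon_0+c_1/2 .
\end{equation}

Let $R=x^Tx'$ and $Q=\nabla\Phi_\beta^T(\nabla\Phi_\beta)'$, so that $Q$ is the Gibbs average of $y^Ty'$. In Lemma \ref{lem:calc}(b), each argument of $\Phi_\beta$ has $\dot C_k=R-p_k$, and the remaining linear term has $\dot C_k=q_k(p_k-R)$. Also $\sum_kc_k\Delta(pq)_k=\beta-\sum_{k<r}w_kp_kq_k$. Applying the lemma to the parameters $t$ and $q_k$ gives
\begin{equation}\label{eq:der}
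\partial_t\psi=-\frac12\sum_{k=1}^{r-1}\phi_k,\quad\phi_k=w_k\av{(R-p_k)(Q-q_k)}^{(k)},\qquad
\partial_{q_k}\psi=\frac{1-t}2\,w_k\big(p_k-\av R^{(k)}\big).
\end{equation}

The \emph{complete stationarized frame} \cite{Sstat,Sfl} is assumed by reference in \cite{S}. We use it in the following form. In the limit $n,\beta\to\infty$ with $\varepsilon_0\to0$ (and possibly $r\to\infty$), there are absolutely continuous curves $\theta(t)$, with $c_1=0$ and $c_r=\beta$, such that:
\begin{itemize}
\item[(F1)] the derivatives of $\psi(t,\cdot)$ in all free coordinates vanish at $\theta(t)$;
\item[(F2)] the overlaps concentrate along the curve, in the sense that $\int_0^1\sum_k\phi_k\,dt\to0$.
\end{itemize}
The stationary parameters of the dual are then $(\hat p,\hat q,\hat c)=\theta(0)$. We count the level with exponent $\beta$ as one more level of the dual.

\begin{theorem}[strong random duality]\label{thm:frame}
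For any $\cX,\cY,f,s$ satisfying the frame, $P_n-\Psi_n(\hat p,\hat q,\hat c)\to0$.
\end{theorem}

\begin{proof}
By (F1), \eqref{eq:der} and the chain rule, $\psi(1,\theta(1))-\psi(0,\theta(0))=-\frac12\int_0^1\sum_k\phi_k\,dt$. Now apply (F2) and \eqref{eq:ends}.
\end{proof}

The identity \eqref{eq:der} is unchanged if $f$ depends on a further variable carried by the spin, as in \cite[Corollary 1]{S}. From here on the frame is not assumed.

\subsection{Overlap concentration and a frame-free bound}

\begin{lemma}\label{lem:conc}
Let $0<c_1<\dots<c_r$, and let $x$ be a unit vector determined by the spin. Let $U=U^\circ+\sum_{j<r}a_jh_j^Tx$, where $a_j>0$, $h_j$ is at level $j$, and $U^\circ$ does not involve $h_1,\dots,h_{r-1}$. Put $\varepsilon=\max_j\Var(h_j^Tx)^{1/2}/a_j$. Then the variances $V_k$ of $R=x^Tx'$ under $\av\cdot^{(k)}$ satisfy
\[
\sum_{k=1}^{r-1}V_k\le3+\frac{10r\varepsilon}{\min_kw_k}.
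\]
\end{lemma}

\begin{proof}
Let $\bar x_i=\av x_i$. Fix $k$, work under $\av\cdot^{(k)}$, and let $\tilde R=R-\av R$. For $k\le j<r$, put $I_j=\av{\tilde R\,h_j^Tx}/a_j$, with $h_j$ taken from the first copy, and put $I_r=0$. By Cauchy-Schwarz, $|I_j|\le\varepsilon$.

Integrate by parts in $h_j$ against \eqref{eq:two}, using $\nabla_{h_j}U_i=a_j\bar x_i$ for $i\ge j$. The term $c_r\|x\|^2$ drops out because $\tilde R$ is centered. For $j>k$ only the first copy depends on $h_j$, whereas both depend on $h_k$. Hence
\begin{align}
I_j&=-\sum_{i=j}^{r-1}w_i\av{\tilde R\,x^T\bar x_i}\qquad(j>k),\label{eq:I1}\\
I_k-I_{k+1}&=c_rV_k-\sum_{i=k+1}^{r-1}w_i\av{\tilde R\,x^T\bar x_i'}-(c_{k+1}+w_k)\av{\tilde R\,x^T\bar x_k}.\label{eq:I2}
\end{align}
Both $x^T\bar x_i'$ and $x^T\bar x_k$ are conditional expectations of $R$. So $\av{\tilde R\,x^T\bar x_i'}\le V_k$ and $\av{\tilde R\,x^T\bar x_k}=\Var(x^T\bar x_k)$. Since $c_r-\sum_{i>k}w_i=c_{k+1}\ge w_k$, \eqref{eq:I2} gives
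\[
V_k\le2\Var(x^T\bar x_k)+2\varepsilon/w_k .
\]
Let $k\le r-2$. By \eqref{eq:I1}, the covariance of $x^T\bar x_k$ and $x^T\bar x_{k+1}$ is $\av{\tilde R\,x^T\bar x_{k+1}}=(I_{k+2}-I_{k+1})/w_{k+1}$. Therefore
\[
\Var(x^T\bar x_k)\le\Var\big(x^T(\bar x_{k+1}-\bar x_k)\big)+\frac{4\varepsilon}{w_{k+1}}\le\av{\|\bar x_{k+1}-\bar x_k\|^2}+\frac{4\varepsilon}{w_{k+1}}.
\]
The mean squared increments of the martingale $\bar x_k$ sum to at most 1, and $V_{r-1}\le1$.
\end{proof}

In place of a stationary curve, we can now follow a maximizer in $q$. Below, $C$ denotes constants that depend only on the ratios of the dimensions.

\begin{proposition}\label{prop:upper}
Let $0<c_1<\dots<c_r=\beta$, with $\beta\ge2$ and $\max_kw_k\le\beta^{-3}$. For any $\cX,\cY,f,s$ and any path $p$,
\[
\limsup_{n\to\infty}\Big(P_n-\max_q\Psi_n(p,q,c)\Big)\le\frac{C\log\beta}\beta .
\]
The same holds if $\cX$ lies in a unit sphere of any dimension $O(n)$.
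\end{proposition}

\begin{proof}
Pass to nets, so that $\varepsilon_0\le C\log\beta/\beta$. For $0<\eta<1$, let
\[
\Theta(t)=\max_q\Big\{\psi(t,p,q,c)+\eta\sum_{j=1}^r\log\Delta q_j\Big\}.
\]
By \eqref{eq:der}, $\Theta$ is $2\beta$-Lipschitz, and almost everywhere $\Theta'$ equals $\partial_t\psi$ at a maximizer. Fix $t\le1-\sqrt\eta$ and a maximizer $q$. Since $\psi$ varies by at most $\beta$ as $q$ varies, every $\Delta q_j$ is at least $r^{-r}e^{-\beta/\eta}$.

\emph{Second-order condition.} Use the coordinates $\sqrt{\Delta q_j}$, $j<r$. The fields $h_r$ and $g_{pq}$ integrate out to terms of $\psi$ that are affine in $q$ and independent of $n$. By Lemma \ref{lem:calc}(a), maximality then bounds $c_1(1-t)\Var(h_j^Tx)$ by a constant depending only on $\beta,r,\eta$. So Lemma \ref{lem:conc} applies with $a_j^2=n(1-t)\Delta q_j$ and $\varepsilon=O(n^{-1/2})$, uniformly in $t$. For large $n$ we have $\sum_kV_k\le4$, and Cauchy-Schwarz gives $\sum_kw_k\sqrt{V_k}\le2/\beta$.

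\emph{First-order condition.} For $1\le k<r$, put $\bar p_k=\av R^{(k)}$ and $\bar q_k=\av Q^{(k)}=\av{\|\av{\nabla\Phi_\beta}_k\|^2}$. With $\bar q_0=0$ and $\bar q_r=1$, the sequence $\bar q$ is a path. The derivative of the maximized function in the direction $\bar q-q$ vanishes, so
\[
\frac{1-t}2\sum_{k=1}^{r-1}w_k(p_k-\bar p_k)(\bar q_k-q_k)=\eta\sum_{j=1}^r\Big(1-\frac{\Delta\bar q_j}{\Delta q_j}\Big)\le\eta r .
\]
Since $|Q|\le1$, the covariance of $R$ and $Q$ is at most $\sqrt{V_k}$ in absolute value. Thus \eqref{eq:der} gives $\Theta'(t)\le r\sqrt\eta+1/\beta$. Integrating,
\[
\Theta(1)\le\Theta(0)+1/\beta+(r+2\beta)\sqrt\eta .
\]
By \eqref{eq:ends}, $\Theta(0)\le\max_q\Psi_n+\varepsilon_0$ and $\Theta(1)\ge P_n-\varepsilon_0-\eta r\log r$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Functional and set specializations}

We now take $\cX=\cX_n(\delta)$, $\cY=\cY_\rho$, $f=0$ and $s=1$. In \cite[Corollary 2]{S}, the same primal \eqref{eq:xi} is encoded with $s=-1$, an auxiliary vector and a scalar $y$. We use the direct encoding \eqref{eq:slice}, in which the scalar is $y_\rho$.

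Let $\Gamma$ be the continuous function on $[0,1]$ with $\Gamma(0)=0$ and slope $c_k$ on $[p_{k-1},p_k]$. With $h_q$ scalar, the decoupled dual is $\Psi=A+J$, where
\begin{align*}
A(q,c,\nu)&=\na{\,|h_q+\nu|\,}-\nu(1-2\delta),\\
J(p,q,c)&=\frac12\sum_i\min_{\gamma>0}\Big\{\rho_i(\gamma+\Gamma(1))+\alpha_i\int_0^1\frac{dv}{\gamma+\Gamma(v)}\Big\}-\frac12\sum_kc_k\Delta(pq)_k .
\end{align*}
Let $D_r(\rho)=\inf_{q,c,\nu}\max_p\Psi$, the infimum being over $r$ levels with $c_1=0$.

\begin{theorem}[strong random duality without the frame]\label{thm:main}
For each $\rho$ and $r$, there is a point $(\hat p,\hat q,\hat c,\hat\nu)$, with at most $r$ levels and $\hat c_1=0$, at which $\Psi=D_r(\rho)$ and
\begin{equation}\label{eq:stat}
\partial_p\Psi=\partial_q\Psi=\partial_c\Psi=\partial_\nu\Psi=0
\end{equation}
in all free coordinates. The values $D_r(\rho)$ are nonincreasing in $r$, and
\[
\lim_{n\to\infty}P_n=\lim_{r\to\infty}\lim_{n\to\infty}\Psi_n(\hat p,\hat q,\hat c)=\lim_{r\to\infty}D_r(\rho)=:D(\rho).
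\]
The limit \eqref{eq:xi} exists, and $\xi(\delta)=\max_\rho y_\rho D(\rho)$.
\end{theorem}

The next lemma collects the facts about the explicit functional that we need. It does not involve $G$, and it is proved in Appendix \ref{app}. Let $\zeta_0(z)=-\frac\beta2\min(z^2,T^2)$, where $T=T(\beta)$ is chosen so that $\frac\beta2\E(g^2-T^2)_+\le1/\beta$ for a standard normal $g$.

\begin{lemma}\label{lem:dual}
(i) $A_n(q,c):=\frac1n\na{\sqrt n\max_{x\in\cX_n(\delta)}h_q^Tx}$ converges to $\min_\nu A$, uniformly over all $r,q,c$ with $c_r\le\beta$.

(ii) For fixed $c$, $\Psi_n-A_n\to J$, and $\Psi_n-A_n\le J+o(1)$ uniformly in $p$.

(iii) Inserting or deleting a level with $\Delta q_k=0$ changes neither $A$ nor $\max_pJ$.

(iv) Let $c_1>0$ and $q=\sum_iq^i$, where $q^i$ is nondecreasing from $0$ to $\rho_i$. Then
\[
\max_pJ\le-\sum_i\alpha_i\na{\zeta_0(h_{q^i})}+C/\beta .
\]

(v) The value $D_r(\rho)$ is attained at a solution of \eqref{eq:stat} with at most $r$ levels.
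\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (iii), $D_r$ is nonincreasing, and $D$ is the infimum of $\max_p\Psi$ over all $r,q,c,\nu$, including those with $c_1>0$. By (i), (ii) and (v), the required point exists and $\Psi_n(\hat p,\hat q,\hat c)\to D_r$.

It remains to show that $P_n\to D$. The formula for $\xi(\delta)$ then follows from \eqref{eq:slice}. Indeed, the maximum of $y^TGx$ over $\cX\times\cY_\rho$ is $\|G\|_{op}$-Lipschitz in $(\sqrt{\rho_i})_i$, so $\rho$ may be restricted to a finite net. On that net, Gaussian concentration exchanges $\E$ and $\max_\rho$.

\head{Upper bound:} Fix $(q,c,\nu)$. By continuity we may assume $0<c_1<\dots<c_r$. For large $\beta$, insert levels with $\Delta q_k=0$ until the exponents end at $\beta$ and have gaps at most $\beta^{-3}$. Apply Proposition \ref{prop:upper} to $G^T$, which exchanges $(\cX,p)$ with $(\cY,q)$. By (i)--(iii),
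\[
\limsup_nP_n\le\max_p\Psi(p,q,c,\nu)+C\log\beta/\beta .
\]
Hence $\limsup P_n\le D$.

\head{Lower bound:} We grow the system in blocks. Fix $\beta\ge2$, a block length $N$, and $c_k=k\beta/r$. Put $m_i=\lceil\alpha_iN\rceil$ and $\varphi(z)=\sqrt N\max_{x\in\cX_N(\delta)}x^Tz$. Let the spin $y=(y^i)_i$ be uniform on $\prod_i\sqrt{\rho_i}\,\Sp^{\ell'm_i}$, and set
\[
U_{\ell,\ell'}=\sum_{b=1}^\ell\varphi(G_b^Ty)+\sum_i\sum_{j<r}a_{ij}h_{ij}^Ty^i,\qquad F_{\ell,\ell'}=\na{U_{\ell,\ell'}}.
\]
The $G_b$ are independent standard Gaussian matrices with $N$ columns, and $h_{ij}$ is at level $j$. We write $\E_a$ for the average over independent $a_{ij}$, uniform on $[a_*,2a_*]$.

We compare both $F_{\ell+1,\ell+1}$ and $F_{\ell,\ell}$ with the intermediate system $U=U_{\ell,\ell+1}$. In that system, let $q_k^i$ and $V_k^i$ be the mean and variance of $R^i=(y^i)^T(y^i)'$ under $\av\cdot^{(k)}$. With $q_0^i=0$ and $q_r^i=\rho_i$, each $q^i$ is nondecreasing. Put $q=\sum_iq^i$ and $\cE=\sum_{i}\sum_{k=1}^{r-1}w_k(V_k^i)^{1/2}$.

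\medskip\noindent\emph{Step 1: the overlaps concentrate.} By \eqref{eq:score},
\begin{equation}\label{eq:slope}
\partial_{a_{ij}}F_{\ell,\ell+1}=a_{ij}\Big(\beta\rho_i-\sum_{k=j}^{r-1}w_kq_k^i\Big)\in[0,2\beta a_*].
\end{equation}
So the second derivative has average at most $2\beta$, and Lemma \ref{lem:calc}(a) gives $\E_a\Var(h_{ij}^Ty^i)\le2r$. Apply Lemma \ref{lem:conc} to $y^i/\sqrt{\rho_i}$. For a large $a_*$ depending only on $r,\beta,\rho$, it gives $\E_a\sum_kV_k^i\le4$. Hence, for every $\ell$,
\begin{equation}\label{eq:err}
\E_a\cE\le4\beta/\sqrt r .
\end{equation}

\noindent\emph{Step 2: adding patterns.} Let $\zeta$ be a Lipschitz function of finitely many variables $z_e=g_e^Ty^{i(e)}$, where the $g_e$ are fresh Gaussian vectors at level 1. Let the $\tilde z_e$ be independent fresh copies of the scalars $h_{q^{i(e)}}$. We claim that
\begin{equation}\label{eq:add}
\big|\na{U+\zeta(z)}-\na U-\na{\zeta(\tilde z)}\big|\le C'\cE,
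\end{equation}
where $C'$ does not depend on $r$, $\ell$ or $a$.

Interpolate with $\zeta=\zeta(\sqrt t\,z+\sqrt{1-t}\,\tilde z)$. At $t=0$ the nested average splits by independence. By Lemma \ref{lem:calc}(b), its derivative is bounded by a constant times $\sum_{i,k}w_k\av{|R^i-q_k^i|}^{(k)}$, with brackets tilted by $U+\zeta$.

To return to the tilt by $U$, use \eqref{eq:two} and $(U+\zeta)_j-U_j\ge-\av{|\zeta|}_j$. They bound the log-ratio of the two densities by a nonnegative combination of $|\zeta|$, $|\zeta'|$ and their conditional expectations, with total weight $4\beta$. By Jensen's inequality, the ratio has second moment at most $\av{e^{8\beta|\zeta|}}$ under the tilt by $U$. Under that tilt, the arguments of $\zeta$ are independent centered Gaussians of variances $\rho_{i(e)}$, so this moment is a finite constant. Cauchy-Schwarz now gives \eqref{eq:add}.

Taking $\zeta=\varphi(G_{\ell+1}^Ty)$, we obtain
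\begin{equation}\label{eq:up}
F_{\ell+1,\ell+1}\ge F_{\ell,\ell+1}+NA_N(q,c)-C'\cE .
\end{equation}

\noindent\emph{Step 3: removing dimensions is also adding patterns.} Let $K_i$ be fresh $m_i\times(\ell+1)m_i$ Gaussian matrices. Restricting each $y^i$ to $\ker K_i$ would produce the system $U_{\ell,\ell}$. We impose this restriction softly, through $W=-\frac\beta2\sum_i\|K_iy^i\|^2$. Since $-\beta z^2/2\le\zeta_0(z)$, \eqref{eq:add} gives
\begin{equation}\label{eq:soft1}
\na{U+W}\le F_{\ell,\ell+1}+\sum_im_i\na{\zeta_0(h_{q^i})}+C'\cE .
\end{equation}
We claim that for all large $\ell$, uniformly in $a$,
\begin{equation}\label{eq:soft2}
\na{U+W}\ge F_{\ell,\ell}-CN\log\beta/\beta .
\end{equation}

By Jensen's inequality at level 1, we may fix the $K_i$ and average over them at the end. Let $y_\perp^i$ be the projection of $y^i$ on the row space of $K_i$. Let $\hat y^i$ be its projection on $\ker K_i$, rescaled to length $\sqrt{\rho_i}$. Then $\hat y$ is uniform on the smaller product of spheres and independent of $y_\perp$, while $W$ depends only on $y_\perp$. Writing $y^i=\cos\vartheta\,\hat y^i+y^i_\perp$ and using $1-\cos\vartheta\cos\vartheta'\le\sin^2\vartheta+\sin^2\vartheta'$, we find
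\[
|R^i-(\hat y^i)^T(\hat y^i)'|\le\tfrac32\big(\|y_\perp^i\|^2+\|(y_\perp^i)'\|^2\big).
\]
Replace each Gaussian field $z(y)$ in $U$ by $\sqrt t\,z(y)+\sqrt{1-t}\,z^*(\hat y)$, where $z^*$ is an independent copy. Also add the term $-(1-t)\Lambda\|y_\perp\|^2$, with $\Lambda=\frac32\beta(\ell N+\|a\|^2)$. By Lemma \ref{lem:calc}(b), the fields contribute at least $-\Lambda\av{\|y_\perp\|^2}$ to the $t$-derivative of the nested average. The added term contributes $+\Lambda\av{\|y_\perp\|^2}$. So the value at $t=1$ is at least the value at $t=0$, which is at least
\[
F_{\ell,\ell}+\sum_i\frac1\beta\log\E_y\exp\Big(-\beta\big(\Lambda+\tfrac\beta2\|K_i\|_{op}^2\big)\|y_\perp^i\|^2\Big).
\]
Each logarithm is convex and decreasing in $\|K_i\|_{op}^2$, whose mean is at most $(1+o(1))\ell m_i$. Also, $\ell m_i\|y_\perp^i\|^2/\rho_i$ converges in law to a chi-square variable with $m_i$ degrees of freedom. Hence the mean of the $i$-th term has lower limit at least
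\[
-\frac{m_i}{2\beta}\log\big(1+\beta^2\rho_i(1+3N/m_i)\big).
\]
This proves \eqref{eq:soft2}.

\medskip\noindent\emph{Step 4: summation.} Combine \eqref{eq:up}--\eqref{eq:soft2} with Lemma \ref{lem:dual}(i),(iv), using $m_i\ge\alpha_iN$ and $\zeta_0\le0$. For large $\ell$,
\[
F_{\ell+1,\ell+1}-F_{\ell,\ell}\ge N\big(D-o_N(1)-C\log\beta/\beta\big)-C'\cE,
\]
where $o_N(1)\to0$ as $N\to\infty$ for fixed $\beta$, uniformly in $r$.

Let $\tilde P_\ell=(\ell N)^{-1}\E\max_y\sum_{b\le\ell}\varphi(G_b^Ty)$ in the system with $\ell'=\ell$. As in \eqref{eq:slope}, setting $a=0$ changes $F_{\ell,\ell}$ by an amount bounded in $\ell$. Gaussian concentration then gives $F_{\ell,\ell}\le\ell N(\tilde P_\ell+c_1/2)+O(1)$. Sum the increments, apply $\E_a$ and \eqref{eq:err}, and let $\ell\to\infty$ and then $r\to\infty$:
\[
\liminf_\ell\tilde P_\ell\ge D-o_N(1)-C\log\beta/\beta .
\]

Finally, take $\ell=\lfloor n/N\rfloor$. Then $\tilde P_\ell$ is the primal for sign vectors with $\lfloor\delta N\rfloor$ negative entries in each block, and for spheres of dimensions $\ell m_i$. Such a vector, padded with zeros, differs from an element of $\sqrt n\,\cX_n(\delta)$ in $O(\ell+N)$ places. By the operator norm bound, correcting these costs $O(N^{-1/2})$ as $n\to\infty$.

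To pass from $\ell m_i$ to $d_i$ rows in the $i$-th row block $G^i$ of $G$, we either add rows, which only helps, or discard a fraction $O(1/N)$ of them. At the optimal $x$, the direction of $G^ix$ is uniform and independent of its length, by rotation invariance. So discarding rows loses on average at most the same fraction of $\|G^ix\|$.

Thus $\liminf P_n\ge\liminf\tilde P_\ell-O(N^{-1/2})$. Letting $N\to\infty$ and then $\beta\to\infty$ gives $\liminf P_n\ge D$.
\end{proof}

\subsection{Concrete implementation -- first level of lifting}

\begin{corollary}\label{cor}
Let $f_1=\sqrt{2/\pi}\,e^{-\hat\nu^2/2}$, where $\operatorname{erf}(\hat\nu/\sqrt2)=1-2\delta$. Then
\[
\xi(\delta)^2\le\Big(\max_\rho y_\rho D_1(\rho)\Big)^2=\min_{\lambda>\sigma_1}\Big\{\lambda f_1^2+\sum_i\frac{\alpha_i\sigma_i\lambda}{\lambda-\sigma_i}\Big\}.
\]
\end{corollary}

\begin{proof}
The inequality follows from $D\le D_1$. For $r=1$, $A=\E|g+\nu|-\nu(1-2\delta)$ has minimum $f_1$, attained at $\hat\nu$, and $J=\sum_i\sqrt{\alpha_i\rho_i}$. With $v_i=y_\rho\sqrt{\rho_i}$, we therefore maximize $f_1\|v\|+\sum_i\sqrt{\alpha_i}\,v_i$ subject to
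\[
1=\sum_i\frac{v_i^2}{\sigma_i}=\frac{\|v\|^2}\lambda+\sum_i\Big(\frac1{\sigma_i}-\frac1\lambda\Big)v_i^2 .
\]
For every $\lambda>\sigma_1$, Cauchy-Schwarz bounds the square of the objective by the expression in braces. Equality holds for $v_i\propto\sqrt{\alpha_i}\,\sigma_i/(\lambda-\sigma_i)$ when $f_1^2=\sum_i\alpha_i\sigma_i^2/(\lambda-\sigma_i)^2$. This equation has a root in $(\sigma_1,\infty)$.
\end{proof}

Up to an overall sign, this is the final formula of \cite[Section 3.2]{S}, from which the capacity curve there is computed.

\subsection{Special case $\kappa=1$ -- uncorrelated patterns}

Only the block with $\sigma_1=M$ remains, and Corollary \ref{cor} reads $\xi(\delta)^2\le M(\sqrt\alpha+f_1)^2$. The first-level energy profile is then $M$ times that of the classical model. It therefore leads to the familiar estimate $\alpha\approx0.1379$ of \cite{AGS,Shop}.

\section{Conclusion}

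Within its frame, strong random duality follows from Lemma \ref{lem:calc} and the chain rule. The same calculus forces overlaps to concentrate at a maximizer, which gives one inequality for arbitrary sets without the frame. For correlated patterns, the single estimate \eqref{eq:add} accounts both for new spins and for lost spherical dimensions, and this gives the reverse inequality. The lifting levels thus form a nonincreasing sequence of upper bounds on $\xi(\delta)$, which starts at the formula of \cite{S} and converges to the exact value.

\appendix
\section{Proof of Lemma \ref{lem:dual}}\label{app}

The multiplier $\nu$ and the square root trick are as in \cite{S}. For $\lambda>c\Delta$ or $\lambda<0$, we use the Gaussian integral
\begin{equation}\label{eq:gauss}
\frac1c\log\E\exp\frac{c(z+\sqrt\Delta\,g)^2}{2\lambda}=\frac{z^2}{2(\lambda-c\Delta)}+\frac1{2c}\log\frac\lambda{\lambda-c\Delta}.
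\end{equation}
Also, $c^{-1}\log\E e^{c|z+\sqrt\Delta g|}\ge|z|+c\Delta/2$, and iterating this gives
\begin{equation}\label{eq:coer}
A\ge2\min(\delta,1-\delta)|\nu|+\frac12\sum_kc_k\Delta q_k .
\end{equation}

\head{(i) The binary part:} Let $\nu$ minimize $A$. It is bounded, by \eqref{eq:coer} and $A(q,c,0)\le1+\beta/2$. Writing $h=h_q\in\R^n$,
\[
\sqrt n\max_{x\in\cX_n(\delta)}h^Tx\le\|h+\nu\mathbf 1\|_1-\nu(n-2\lfloor\delta n\rfloor).
\]
The right side has nested average $nA+O(1)$. Under its tilt, the coordinates of $h+\nu\mathbf 1$ are i.i.d., and $\partial_\nu A=0$ says that each is negative with probability $\delta$. So their sign vector can be moved into $\sqrt n\,\cX_n(\delta)$ by $Z$ flips, where $\av Z\le\sqrt n+1$. The gap in the display is at most $2\sqrt Z\,\|h+\nu\mathbf 1\|$. By Lemma \ref{lem:calc}(c), its tilted mean is $O(n^{3/4})$, with a constant depending only on $\beta,\delta$. Lemma \ref{lem:calc}(a) completes the proof.

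\head{(ii) The spherical part:} For $u=u_p\in\R^{d_i}$ and $\lambda=\gamma+\Gamma(1)$,
\[
\sqrt{n\rho_i}\,\|u\|=\frac{n\rho_i\lambda}2+\frac{\|u\|^2}{2\lambda}-\frac{(\|u\|-\lambda\sqrt{n\rho_i})^2}{2\lambda}.
\]
By \eqref{eq:gauss}, the first two terms have nested average $\frac12n\rho_i\lambda+\frac12d_i\int_0^1dv/(\gamma+\Gamma(v))$. This gives the uniform upper bound. Under their tilt, the coordinates of $u$ are i.i.d. At the optimal $\gamma$, their second moment is $\rho_i\lambda^2/\alpha_i$. By the law of large numbers, the last term then has tilted mean $o(n)$, and Lemma \ref{lem:calc}(a) gives convergence.

\head{(iii) Empty levels:} The claim for $A$ is clear. By convexity, $\Gamma(v)=\max_k(b_k+c_kv)$, where $b_k=\Gamma(p_k)-c_kp_k$. Summation by parts gives $\Gamma(1)-\sum_kc_k\Delta(pq)_k=\sum_kb_k\Delta q_k$. Hence
\begin{equation}\label{eq:lines}
2J=\sum_kb_k\Delta q_k+\sum_i\min_\gamma\Big\{\rho_i\gamma+\alpha_i\int_0^1\frac{dv}{\gamma+\max_k(b_k+c_kv)}\Big\},
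\end{equation}
where $\gamma$ keeps the denominator positive.

The right side makes sense for every $b\in\R^r$ and is invariant under a common shift of the $b_k$. Raising a line until it touches the upper envelope on $[0,1]$ does not decrease it. Once all lines touch, they come from a path $p$, up to a shift. So $\max_p2J$ is the maximum of \eqref{eq:lines} over $\R^r$. A line with $\Delta q_k=0$ can only decrease \eqref{eq:lines}, and it has no effect once it is lowered under the envelope. This proves (iii).

\head{(iv) The spherical entropy:} Fix $i$ and put $\mu_k=1/\beta+\sum_{j>k}c_j\Delta q_j^i$. By \eqref{eq:gauss},
\[
S_i:=-\na{-\tfrac\beta2h_{q^i}^2}=\frac12\sum_k\frac1{c_k}\log\frac{\mu_{k-1}}{\mu_k}.
\]
Choose $\gamma=\alpha_i/\mu_0$. Let $\gamma_k=\gamma+\Gamma(p_k)$ and $\pi_k=\gamma_k\mu_k/\alpha_i$, so that $\pi_0=1$. Since $1/c_k$ is nonincreasing and $\log\pi\le\pi-1$, summation by parts gives
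\[
\int_0^1\frac{dv}{\gamma+\Gamma(v)}-2S_i=\sum_k\frac{\Delta(\log\pi)_k}{c_k}\le\sum_k\frac{\Delta\pi_k}{c_k}=\frac1{\alpha_i}\sum_k\big(\mu_k\Delta p_k-\gamma_{k-1}\Delta q_k^i\big).
\]
Moreover,
\[
\rho_i\gamma_r-\sum_k\gamma_{k-1}\Delta q_k^i=\sum_kc_kq_k^i\Delta p_k,\qquad\sum_k\mu_k\Delta p_k=\frac1\beta+\sum_kc_kp_{k-1}\Delta q_k^i .
\]
So the $i$-th minimum in $J$ is at most $2\alpha_iS_i+1/\beta+\sum_kc_k\Delta(pq^i)_k$. Summing over $i$ gives $J\le\sum_i\alpha_iS_i+1/\beta$.

It remains to truncate. By Lemma \ref{lem:calc}(a),
\[
S_i\le-\na{\zeta_0(h_{q^i})}+\tfrac\beta2\av{(h_{q^i}^2-T^2)_+},
\]
with the tilt by $\zeta_0$. Gaussian convolution preserves the property of being even and nonincreasing (or nondecreasing) in $|z|$. So at each level the tilt is a nonincreasing function of the modulus of the partial sum, while the untilted conditional mean of $(h_{q^i}^2-T^2)_+$ is a nondecreasing one. Such functions are negatively correlated. Removing the tilts one at a time, from the innermost outwards, therefore increases the last term. Without tilts it is at most $1/\beta$.

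\head{(v) Stationarity:} We first show that the infimum is attained. At $p=(0,\dots,0,1)$ we have $J\ge0$. By \eqref{eq:coer}, $\nu$ and $\sum_kc_k\Delta q_k$ are thus bounded along a minimizing sequence. Pass to a subsequence on which $q,\nu,c_1,\dots,c_j$ converge and the later exponents diverge. Then $q_j\to1$. Restrict the maximum to paths with $p_j=1$. Each level $k>j$ then adds at least $c_k\Delta q_k/2$ to $A$ and subtracts exactly that from $J$. So the limit of the first $j$ levels has value at most $D_r$, and by (iii) it is a minimizer.

Merge levels with equal exponents, and delete levels $k\ge2$ with $\Delta q_k=0$. The result minimizes $\max_p\Psi$ for its own number of levels, which we again call $r$. For $r=1$ only $\nu$ is free, so let $r\ge2$. With the convention $1/c_{r+1}=0$,
\[
\int_0^1\frac{dv}{\gamma+\Gamma(v)}=\frac{p_1}\gamma-\frac{\log\gamma}{c_2}+\sum_{k=2}^r\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big)\log(\gamma+\Gamma(p_k)).
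\]
This is strictly concave in $p$. Hence so is $J$, and its maximizer $\hat p$ is unique. The minimizers $\gamma$ are unique and nondegenerate, so $J$ is $C^1$. By Danskin's theorem, the derivatives of $\Psi$ in $\nu$, $c_k$ and $q_k$ vanish, except possibly the one in $q_1$ when $q_1=0$.

Next, $\Delta q_k>0$ forces $\Delta\hat p_k>0$. Otherwise, raising $b_k$ by $\epsilon$ in \eqref{eq:lines} would gain $\epsilon\Delta q_k$ and lose only $O(\epsilon^2)$. So the derivatives in $p_k$ vanish too, except possibly the one in $p_1$ when $q_1=0$.

Finally, let $q_1=0$. Then $\hat p_1=0$ by (iii) and uniqueness, and the two remaining derivatives are one-sided. By Lemma \ref{lem:calc}(b) and $\partial_\nu A=0$, we have $\partial_{q_1}\Psi=-c_2(1-2\delta)^2/2$. This cannot be negative at a minimum, so it is zero. With $\gamma+\Gamma(1)$ held fixed, raising $p_1$ to $\epsilon$ changes $\gamma+\Gamma(v)$ by $O(\epsilon)$, and only for $v\le\epsilon$. It leaves $\sum_kc_k\Delta(pq)_k$ unchanged. Hence $\partial_{p_1}\Psi=0$ as well. \qed

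\end{document}
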